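# A parametric Simplex method with a subquadratic expected number of pivots for sign-invariant linear programs of moderate precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear programs with $m$ constraints and $d$ non-negative variables in which a fair coin chooses the direction of each inequality. Let $\mu=\min(m,d)$. Adler showed that a random parametric path in this model has expected length at most $\mu+1$, but his path does not begin at a known basis. For methods that do, the best bound has been $O(\mu^2)$. We give a randomized parametric Simplex method that starts from the slack basis. For non-degenerate data it takes $O(\mu^{3/2}\log\mu)$ expected pivots whenever the constraint matrix has integer entries bounded by a polynomial in $\mu$. The bound is $o(\mu^2)$ for integer entries of $o(\mu)$ bits, and $O(\mu^2)$ for arbitrary real entries. We also show that, for suitable data, the Self-Dual Simplex method with its usual starting vector takes exponentially many expected pivots in the same model.

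## Introduction

The sign-invariant model of Adler and Berenguer [2] takes arbitrary data and reverses each of the $n=m+d$ inequalities with probability $1/2$. Adler [1] applied it to the parametric program

$$P(\theta):\quad \max\ (c+\theta c')^Tx\quad\text{s.t.}\quad Ax\le b+\theta b',\quad x\ge0 .$$

His main theorem concerns data in general position. Given that some basis is optimal for some $\theta$, the expected number of such bases is

$$\frac{(n+1)(d+1)(m+1)}{(n+2)(n+1)-(d+1)(m+1)}\le\mu+1 .$$

Haimovich [12] independently obtained linear bounds of this kind.

The theorem requires $b'$ and $c'$ to be flipped with the other data, and then no basis on the path is known in advance. Dantzig's Self-Dual method [9] obtains a starting basis by choosing $b'=\mathbf 1$ and $c'=-\mathbf 1$ after the flips, which destroys the symmetry. Adler left open the analysis of a path that actually solves the program. He conjectured that the expected length of the Self-Dual path is polynomial in $\mu$.

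Todd [20], Adler and Megiddo [5], and Adler, Karp and Shamir [4] then proved $O(\mu^2)$ bounds for lexicographic variants. Adler and Megiddo also showed that their variant needs $\Omega(\mu^2)$ expected pivots on independent, identically distributed, symmetric continuous data. To our knowledge, the quadratic bound has not been improved in this model. The analyses of Borgwardt [8], Smale [18] and Megiddo [16] assume spherical symmetry. Smoothed analysis [19] and by-the-book analysis [6] make different assumptions and give polynomials of higher degree. The recent strongly polynomial algorithms for linear programming (see [14]) are not Simplex methods.

We extend Adler's count to a path that leads from the slack basis to the solution. The method makes ordinary ratio tests and pivots on the tableau of $A$, at a cost of $O(md)$ arithmetic operations per step. For non-degenerate data, its expected number of steps is

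- $O(\mu^{3/2}\log\mu)$ for **every** integer matrix with entries of size $\mu^{O(1)}$;
- $o(\mu^2)$ for every integer matrix with entries of size $2^{o(\mu)}$;
- $O(\mu^{3/2}\log\mu)$ for independent entries with bounded densities and bounded second moments;
- $O(\mu^2)$ for every real matrix.

The vectors $b$ and $c$ may be real in all four cases. We do not obtain a linear bound, nor a subquadratic one for all real matrices.

The method rests on two observations.

(i) A component of the starting vector can be replaced by a random staircase whose distribution is unchanged by a flip. The slack basis remains a valid start, and the symmetry is restored.

(ii) After averaging over the staircases, the sum over all bases becomes a sum of minors of a skew-symmetric matrix. It can be bounded in terms of singular values.

Several ingredients are known. Pivoting along piecewise-linear curves goes back to Katzenelson [13] and to the piecewise-linear Simplex method (see Fourer [11]). The random rounding with normal error that defines our staircases is Wilson's layered coupling [21]. Our counting formula is of Kac–Rice type. Our second phase resembles the homogeneous self-dual embedding [22], and the reduction from $n$ to $\mu$ follows the constraint-by-constraint idea of [3].

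Section 1 gives the model and section 2 the method. Section 3 contains three preliminary lemmas, and section 4 the main results. In section 5 we show that Adler's conjecture does not hold uniformly over the model. Section 6 contains concluding remarks.

## Notation

We number the columns of $A$ by $1,\dots,d$ and its rows by $d+1,\dots,n$. For $D\subset\{1,\dots,n\}$, $A[D]$ is the submatrix formed by the rows and columns whose numbers lie in $D$. We write $S+i$ for $S\cup\{i\}$ and $\varphi$ for the standard normal density. Logarithms are natural. The symbol ⊠ ends a proof.

Let $G$ be a matrix with non-zero singular values $\sigma_1\ge\dots\ge\sigma_r$. Define

$$\ell(G)=\int_0^\infty\Big(\sum_{k=1}^r\frac{\sigma_k^2}{(\theta^2+\sigma_k^2)^2}\Big)^{1/2}d\theta,\qquad L(G)=1+\log\frac{\sigma_1}{(\sigma_1\cdots\sigma_r)^{1/r}} .$$

For a zero or empty matrix, put $\ell(G)=0$ and $L(G)=1$.

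## 1. The Random Linear Programs

Let $\hat A\in R^{m\times d}$, $\hat b\in R^m$ and $\hat c\in R^d$ be fixed or random. Independently of them, draw $s\in\{-1,1\}^n$ uniformly. Multiply each column of $\hat A$ and the matching entry of $\hat c$ by its sign. Do the same with each row and the matching entry of $\hat b$. This gives

$$P:\quad\max\ c^Tx\quad\text{s.t.}\quad Ax\le b,\quad x\ge0 .$$

Put

$$M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\qquad q=\begin{pmatrix}-c\\b\end{pmatrix},\qquad z=\begin{pmatrix}x\\y\end{pmatrix}.$$

Then $M=\Sigma\hat M\Sigma$ and $q=\Sigma\hat q$, where $\Sigma=\operatorname{diag}(s)$.

As for the Self-Dual method, to *solve* $P$ means to find one of the following:

(a) $z\ge0$ with $Mz+q\ge0$ and $z^T(Mz+q)=0$, which is an optimal primal-dual pair;

(b) $z\ge0$ with $Mz\ge0$ and $q^Tz<0$. This proves that $P$ is infeasible if $b^Ty<0$, and that its dual is infeasible if $c^Tx>0$.

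**Definition:** The data are *non-degenerate* if $\hat b$ is not a linear combination of fewer than $m$ columns of $(\hat A,I)$, and $\hat c$ is not a linear combination of fewer than $d$ columns of $(\hat A^T,I)$.

This is weaker than the fullness assumption of [1]. For every $\hat A$, it holds for almost all $\hat b$ and $\hat c$.

## 2. The Staircase Method

**Staircases.** Choose $h>0$ with density $2h^2\varphi(h)$, and then choose $a$ uniformly in $(-h,h)$. The *staircase* $\Gamma$ is the non-decreasing curve in the $(z,u)$-plane made of

- the *treads* $\{(z,t):|z-t|\le h\}$, for $t\in a+2hZ$;
- the *risers* $\{(t,u):|u-t|\le h\}$, for $t\in a+h+2hZ$.

Treads and risers meet at *corners*. The curves $\Gamma$ and $-\Gamma$ have the same distribution, and

$$E\big[(2h)^{-1}1_{\{h\ge|t|\}}\big]=\int_{|t|}^\infty h\varphi(h)\,dh=\varphi(t).\tag{2.1}$$

Let $\Gamma^+$ be the part of $\Gamma$ in $z\ge0$, together with the half-line $\{(0,u):u\le a\}$. We treat this half-line as a riser. Its end $(0,a)$ is called the *junction* and counts as a corner of $\Gamma^+$. The treads and risers of $\Gamma^+$ are its *pieces*.

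Draw independent staircases $\Gamma_1,\dots,\Gamma_n$. For $\theta>0$ and $\rho\ge0$, consider the system

$$w=Mz+\rho q,\qquad w=-\theta u,\qquad (z_j,u_j)\in\Gamma_j^+\quad(j=1,\dots,n).\tag{2.2}$$

These are the optimality conditions of a parametric program with matrix $A$ and a separable piecewise-linear objective. If each staircase were one infinite tread at height 1, then (2.2) with $\rho=1$ would describe the Self-Dual path.

**States.** A *state* selects one piece of each $\Gamma_j^+$. Let $S$ be the set of indices whose piece is a tread. The state fixes $u_j=\beta_j$ for $j\in S$ and $z_j=\alpha_j$ for $j\notin S$.

The state is *basic* if $M_{SS}$ is non-singular. Equivalently, $A[S]$ is square and non-singular, or $S=\emptyset$. So $S$ is a basis of $P$. A basic state determines

$$z=z^0+\theta z^1+\rho z^2,\tag{2.3}$$

where $z^2$ vanishes outside $S$ and $(Mz^2+q)_S=0$. Hence $q^Tz^2=(z^2)^T(Mz^2+q)=0$.

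The state is *feasible* if every $(z_j,u_j)$ lies on its piece. This is a system of linear inequalities in $(\theta,\rho)$.

Put $(U_j,V_j)=(z_j,w_j)$ for $j\in S$, and $(U_j,V_j)=(w_j,z_j)$ otherwise. Then $U=TV+\rho\bar q$, where $T$ is the primal-dual tableau of the basis. It is skew-symmetric, since $U^TV=z^Tw=0$ when $\rho=0$.

**A step.** Move $(\theta,\rho)$ along a line until the current basic state is about to become infeasible, because some coordinate $i$ has reached a corner. Freeze $(\theta,\rho)$. Move coordinate $i$ along the other piece at that corner by varying $V_i$. This leaves $U_i$ unchanged, since $T_{ii}=0$. Stop when some coordinate $j$ reaches a new corner, and assign to $j$ the piece beyond that corner.

If $j=i$, the basis is unchanged and the step is a bound flip. If $j\ne i$, then $T_{ji}\ne0$, and we pivot on this entry, replacing $S$ by $S\,\triangle\,\{i,j\}$. We count both kinds of step. Each needs two ratio tests and at most one pivot.

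**The method.**

*Start.* For each $j$, select the riser of $\Gamma_j^+$ that meets the line $u=0$. Then $S=\emptyset$, which is the slack basis. This state is feasible for $\rho=0$ and all large $\theta$.

*Phase I.* Keep $\rho=0$ and decrease $\theta$, until the state remains feasible for all smaller $\theta>0$.

*Phase II.* Keep $\theta=\varepsilon$ and increase $\rho$ from $0$. Stop as soon as the state has $q^Tz^0<0$, or when $\rho$ reaches $\sqrt\varepsilon$.

Here $\varepsilon$ is symbolic: each comparison is decided as it would be for all small $\varepsilon>0$. Breakpoints are affine in $\varepsilon$, so the comparisons are lexicographic. Any finite number of steps of Phase II agree with the steps made for $\varepsilon=1/k$, for all large $k$.

**Lemma 2.1**

For any data, the following hold with probability 1, for every basic state and every integer $k\ge1$.

(i) No two coordinates are simultaneously at ends of their pieces at any point of the lines $\rho=0$ and $\theta=1/k$.

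(ii) No coordinate is at an end of its piece at $(\theta,\rho)=(1/k,0)$.

**Proof:**

Label the pieces by their order along each curve. Their fixed values and ends are then linear in the vector $(a_j,h_j)_j\in R^{2n}$, which has a density.

Fix a basic state, one end of each piece, and $(\theta,\rho)$. Let $\Psi_j$ be the free coordinate of $j$ minus its value at the chosen end. The affine map $(a,h)\mapsto\Psi$ is onto $R^n$. Indeed, varying $\beta_S$ gives $z_S$ any prescribed value. After that, every end except the end $z_j=0$ of a first tread can be moved without changing any fixed value.

This proves (ii). Also, $\Psi_i=\Psi_j=0$ defines an affine subspace of codimension 2 that depends smoothly on $(\theta,\rho)$. A one-parameter union of such subspaces has measure zero. There are countably many cases, so (i) follows. ⊠

**Lemma 2.2**

With probability 1, every step is well defined, and the new state is feasible on an interval of positive length beyond the breakpoint.

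**Proof:**

The move of $V_i$ must reach a corner. Otherwise we would have a ray of solutions inside fixed pieces. As $z$ is bounded on every piece, $z$ would be constant on this ray. Then $w=Mz+\rho q$ would be constant too, which is impossible.

Lemma 2.1(i), applied to the old and new states, excludes ties in both ratio tests. It remains to show that coordinate $j$ moves into its new piece. If $j=i$, then $U_i$ is the same function of the parameter as before, and it continues in the same direction into the new piece.

Let $j\ne i$. In the $(z,w)$-plane, the two pieces at a corner leave it in the directions $(\kappa,0)$ and $(0,\kappa)$, for one sign $\kappa$. Let $\kappa_i$ be the sign of the corner from which $i$ started, and $\kappa_j$ that of the corner reached by $j$. Measure the variables of $i$ and $j$ from these corners, which move with the parameter. If $t$ is the advance of the parameter, row $i$ of the old tableau reads

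$$\kappa_iU_i=-\eta t+\kappa_iT_{ij}V_j,\qquad\eta>0 .$$

Moving $V_i$ in direction $\kappa_i$ drove $U_j$ in direction $-\kappa_j$. Thus $\kappa_i\kappa_jT_{ji}<0$, and so $\kappa_i\kappa_jT_{ij}>0$. The new state has $U_i=0$. Therefore $\kappa_jV_j=\eta t/(\kappa_i\kappa_jT_{ij})>0$ for $t>0$. ⊠

**Lemma 2.3**

When Phase II stops, its last state solves $P$.

**Proof:**

For all small $\varepsilon$, the state is feasible at $\theta=\varepsilon$ and some $\rho\le\sqrt\varepsilon$. On each piece, $z_j\ge0$ and $u_j$ is bounded above. Letting $\varepsilon\to0$ gives $z^0\ge0$ and $Mz^0\ge0$. If $q^Tz^0<0$, we have outcome (b).

Otherwise the state is feasible at $\rho=\sqrt\varepsilon$, so

$$z^0+\sqrt\varepsilon\,z^2\ge-O(\varepsilon),\qquad Mz^0+\sqrt\varepsilon\,(Mz^2+q)\ge-O(\varepsilon).$$

Hence the pairs $(z^0_j,z^2_j)$ and $((Mz^0)_j,(Mz^2+q)_j)$ are lexicographically non-negative. If the piece of $j$ is the half-line, the first pair is zero. If not, then $w_j=O(\varepsilon)$ and the second pair is zero. Thus $z^2+tz^0$ satisfies (a) for all large $t$. ⊠

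## 3. Preliminary Results

In the next two lemmas, $C=B+i$ with $i\notin B$, and $K$ is a skew-symmetric matrix indexed by $C$. For $D\subset C$, put

$$Z_D=\det(I+K_{DD}),\qquad R_D=(I+K_{DD})^{-1}.$$

Skew-symmetry gives

$$\tfrac12(R_D+R_D^T)=R_DR_D^T=R_D^TR_D.\tag{3.1}$$

**Lemma 3.1**

For $v\in R^C$ and $S\subset B$, let $J_S=|\det(K_{S+i,S},\,v_{S+i})|$. Then

$$\sum_{S\subset B}J_S\le Z_C\|R_Cv\|\qquad\text{and}\qquad\sum_{S\subset B}J_S\le\sqrt{Z_BZ_C}\,\big(\|R_Bv_B\|+\|R_Cv\|\big).$$

**Proof:**

Border $K$ with the column $v$ and the row $-v^T$, using a new index $*$ and a zero diagonal entry. Let $\delta(\cdot)$ denote the principal minors of this skew-symmetric matrix. They are non-negative and vanish on sets of odd size. The Desnanot–Jacobi identity gives

$$\delta(S)\,\delta(S+i+*)=\delta(S+i)\,\delta(S+*)+(-1)^{|S|}J_S^2 .$$

Therefore

$$J_S^2=\begin{cases}\delta(S)\,\delta(S+i+*)&\text{if }|S|\text{ is even},\\ \delta(S+i)\,\delta(S+*)&\text{if }|S|\text{ is odd}.\end{cases}$$

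Expansion in principal minors, the Schur complement formula and (3.1) give

$$\sum_{Q\subset D}\delta(Q)=Z_D,\qquad\sum_{Q\subset D}\delta(Q+*)=Z_D\,v_D^TR_Dv_D=Z_D\|R_Dv_D\|^2 .$$

Each subset of $C$ occurs exactly once among the sets $S$ and $S+i$. So the Cauchy–Schwarz inequality over all $S$ gives the first bound. Applied separately, it gives $\sqrt{Z_BZ_C}\|R_Cv\|$ for the even $S$ and $\sqrt{Z_BZ_C}\|R_Bv_B\|$ for the odd $S$. ⊠

Now let $K$ and a vector $p\in R^C$ depend smoothly on a parameter $\lambda$ in an open interval. For $z\in R^C$, put

$$u=-Kz-p,\qquad v=\partial u/\partial\lambda .$$

Let $\chi(\lambda,z)$ be a Borel function with values in $\{0,1\}$. Draw independent staircases, and consider the pairs $(\lambda,z)$ with $\chi=1$ and $(z_j,u_j)\in\Gamma_j$ for all $j\in C$. Let $X$ be the number of these pairs for which $(z_i,u_i)$ is a corner of $\Gamma_i$. Let $Y$ be the number for which $z_i=0$.

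**Lemma 3.2**

Let $\xi$ be standard normal in $R^C$, and put $z=R_C(\xi-p)$. Let $f$ be the unit vector in the direction of row $i$ of $R_C$. Then

$$E(X)\le\int E\big[\chi\,|\xi_i|\,\|R_Cv\|\big]\,d\lambda,$$

$$E(Y)\le\int\varphi(f^Tp)\,E\big[\chi\,(\|R_Bv_B\|+\|R_Cv\|)\ \big|\ z_i=0\big]\,d\lambda .$$

Given $z_i=0$, we have $\xi=(f^Tp)f+\xi'$ with $\xi'$ standard normal on $f^\perp$, and $z_B=R_B(\xi_B-p_B)$.

**Proof:**

Fix $S\subset B$. Count the pairs for which coordinate $j$ lies on a tread when $j\in S$, and on a riser when $j\in B\setminus S$. Condition on $h_j$ for $j\in B$. For fixed $z_i=\alpha$, the map

$$(\lambda,z_B)\mapsto(u_S,\ z_{B\setminus S},\ u_i)$$

has absolute Jacobian $J_S$.

A counted pair with $u_i=\beta$ is a preimage of $(t,\beta)$ that satisfies $\chi=1$ and $|z_j-u_j|\le h_j$ for $j\in B$. Here $t$ runs through a uniformly shifted copy of the lattice $\prod_{j\in B}2h_jZ$. Averaging over the shifts replaces the sum over $t$ by $\prod_{j\in B}(2h_j)^{-1}\int dt$.

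The corners of $\Gamma_i$ are the points $(t\pm h_i,t)$ with $t\in a_i+2h_iZ$. Their mean measure is therefore $|\alpha-\beta|\varphi(\alpha-\beta)\,d\alpha\,d\beta$. The only point of $\Gamma_i$ with $z_i=0$ is $(0,a_i)$, and $a_i$ has density $\varphi$ by (2.1).

We use the area formula [10]: for a smooth map $H$ between open subsets of $R^k$ and a Borel function $g\ge0$,

$$\int\sum_{H(x)=t}g(x)\,dt=\int g\,|\det H'|\,dx .$$

It turns the integral over $(t,\beta)$ into an integral over $(\lambda,z_B)$. Now average over the $h_j$ using (2.1), and sum over $S$. With $\xi=z-u=(I+K)z+p$, we obtain

$$E(X)\le\iint\chi\,|\xi_i|\sum_SJ_S\prod_{j\in C}\varphi(\xi_j)\,dz\,d\lambda,$$

$$E(Y)\le\iint_{z_i=0}\chi\sum_SJ_S\prod_{j\in C}\varphi(\xi_j)\,dz_B\,d\lambda .$$

The density of the random vector $z=R_C(\xi-p)$ is $Z_C\prod_j\varphi(\xi_j)$. The first bound of Lemma 3.1 now gives the claim for $X$.

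By (3.1) and Cramer's rule, row $i$ of $R_C$ has squared norm $(R_C)_{ii}=Z_B/Z_C$. So the density of $z_i$ at $0$ is $\sqrt{Z_C/Z_B}\,\varphi(f^Tp)$. On $z_i=0$, the measure $\prod_j\varphi(\xi_j)\,dz_B$ is thus the conditional law of $z$ multiplied by $\varphi(f^Tp)/\sqrt{Z_BZ_C}$. The second bound of Lemma 3.1 gives the claim for $Y$.

The last statement holds because $z_i=0$ means $f^T\xi=f^Tp$, and then $\xi_B=(I+K_{BB})z_B+p_B$. ⊠

**Lemma 3.3**

Let $G$ have rank $r$, and put $L=L(G)$. Then

$$\ell(G)\le\frac\pi2r\qquad\text{and}\qquad\ell(G)\le4\sqrt{rL\log(1+r/L)} .$$

**Proof:**

Let $\psi(t)=1/(2\cosh t)$. Then $\int\psi=\pi/2$ and $|\psi'|\le\psi$. The substitution $\theta=e^t$ gives

$$\ell(G)=\int\Big(\sum_k\psi(t-\log\sigma_k)^2\Big)^{1/2}dt .$$

The first bound follows from the subadditivity of the square root.

Let $r_j$ be the number of $k$ with $j-1\le\log(\sigma_1/\sigma_k)<j$. Then $\sum r_j=r$ and $\sum jr_j\le rL$. Moving $\log\sigma_k$ to the midpoint of its interval changes $\psi(t-\log\sigma_k)$ by a factor of at most $\sqrt e$. Hence $\ell(G)\le\frac\pi2\sqrt e\sum_j\sqrt{r_j}$. At most $r$ of the $r_j$ are non-zero, so

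$$\Big(\sum_j\sqrt{r_j}\Big)^2\le\sum_j(j+L)r_j\cdot\sum_{j=1}^r\frac1{j+L}\le2rL\log(1+r/L).$$

Finally, $\frac\pi2\sqrt{2e}<4$. ⊠

## 4. The Expected Number of Steps

In this section we first fix $\hat A,\hat b,\hat c$. Write $\ell_D=\ell(\hat A[D])$ and

$$\bar\ell=2^{-n}\sum_{D\subset\{1,\dots,n\}}\ell_D .$$

Call a solution of (2.2), together with its parameter value, an *event* if exactly one coordinate is at a corner. By Lemmas 2.1 and 2.2, every step begins at an event, and different steps begin at different events.

Let the parameters run along a curve $(\theta(\lambda),\rho(\lambda))$. For $i\in C\subset\{1,\dots,n\}$, let $X_{C,i}$ and $Y_{C,i}$ be the counts of Lemma 3.2 for

$$K=\hat M_{CC}/\theta,\qquad p=\rho\,\hat q_C/\theta .$$

We allow a side condition $\chi$ that depends only on $\lambda$ and $q^Tz$. In these counts, $q^Tz$ is read as $\hat q_C^Tz$.

**Lemma 4.1**

The expected number of events with $\chi=1$ is at most

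$$2^{-n}\sum_C\sum_{i\in C}E(X_{C,i}+2Y_{C,i}).$$

**Proof:**

Put $\hat z=\Sigma z$, $\hat u=\Sigma u$ and $\hat\Gamma_j=s_j\Gamma_j$. The $\hat\Gamma_j$ are independent staircases, and they are independent of $s$. We have $q^Tz=\hat q^T\hat z$, and (2.2) becomes

$$\hat M\hat z+\rho\hat q+\theta\hat u=0,\qquad(\hat z_j,\hat u_j)\in s_j\Gamma_j^+ .$$

Condition on the $\hat\Gamma_j$. For $s_j=1$, the curve $s_j\Gamma_j^+$ is the right half of $\hat\Gamma_j$ together with the part of the vertical axis below the junction. For $s_j=-1$, it is the left half together with the part of the axis above the junction. The two curves meet only at the junction.

Consider an event whose corner is at coordinate $i$. Its point $(\hat z,\hat u)$ determines every $s_j$ with $j\ne i$. It also determines $s_i$, unless the corner is the junction. So it occurs for one sign vector, or for two in the case of the junction.

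Let $C$ consist of $i$ and the support of $\hat z$. The pair $(\lambda,\hat z_C)$ determines the event. It is counted by $Y_{C,i}$ if the corner is the junction, and by $X_{C,i}$ otherwise. Summing over $s$ and dividing by $2^n$ completes the proof. ⊠

**Lemma 4.2**

The expected number of steps in Phase I is at most $3n\bar\ell$.

**Proof:**

Take $\lambda=\log\theta$, $p=0$ and $\chi=1$. Then $v=Kz$. For $D=C$, and also for $D=B=C\setminus\{i\}$ when $z_i=0$,

$$R_Dv_D=R_DK_{DD}R_D\,\xi_D .$$

Let $F_D$ be the Frobenius norm of $R_DK_{DD}R_D$. The matrix $\hat M_{DD}$ is normal. Its non-zero eigenvalues are $\pm\sqrt{-1}\,\sigma_k$, where the $\sigma_k$ are the non-zero singular values of $\hat A[D]$. Hence

$$F_D^2=2\sum_k\frac{\sigma_k^2\theta^2}{(\theta^2+\sigma_k^2)^2},\qquad\int F_D\,d\lambda=\sqrt2\,\ell_D .$$

With or without the condition $z_i=0$, the vector $\xi$ is centered and has covariance at most $I$. Lemma 3.2 and the Cauchy–Schwarz inequality therefore give

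$$E(X_{C,i})\le\sqrt2\,\ell_C,\qquad E(Y_{C,i})\le\pi^{-1/2}(\ell_B+\ell_C).$$

In the sum of Lemma 4.1, each set $D$ occurs $|D|$ times as $C$ and $n-|D|$ times as $B$. The total is at most $(\sqrt2+2\pi^{-1/2})n\bar\ell\le3n\bar\ell$. ⊠

**Lemma 4.3**

The expected number of steps in Phase II is at most $4n$.

**Proof:**

Fix a real $\varepsilon>0$, and put $\theta=\varepsilon$ and $\rho=\varepsilon\lambda$ for $\lambda>0$. Let $N_\varepsilon$ be the number of events with $\lambda q^Tz\ge-1$. We first show that $E(N_\varepsilon)\le4n$.

Here $p=\lambda\hat q_C$ and $v=-\hat q_C$, while $K$ and $f$ do not depend on $\lambda$. Let $D=C$, or let $D=B$ with $z_i=0$. Put $\gamma_D=\|R_D\hat q_D\|$. Terms with $\gamma_D=0$ contribute nothing. Otherwise, (3.1) gives a fixed unit vector $g_D$ such that

$$\hat q_C^Tz=\gamma_D\,(g_D^T\xi_D-\lambda\gamma_D).$$

So $\chi=1$ implies

$$\lambda\gamma_D\le1+|g_D^T\xi_D|.\tag{4.1}$$

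Integrating over $\lambda$ in Lemma 3.2 gives

$$E(X_{C,i})\le E\big[|\xi_i|(1+|g_C^T\xi|)\big]\le2 .$$

For $Y_{C,i}$, put $\eta=|f^T\hat q_C|$. By (4.1), the term for $D$ is at most

$$\int_0^\infty\gamma_D\,\varphi(\lambda\eta)\Pr\big[\lambda\gamma_D\le1+\lambda\eta+|g_D^T\xi'_D|\big]\,d\lambda .$$

If $\eta\ge\gamma_D/2$, this is at most $\gamma_D/(2\eta)\le1$. If $\eta<\gamma_D/2$, the inequality in brackets forces $\lambda\gamma_D\le2(1+|g_D^T\xi'_D|)$. The integral is then at most $2\varphi(0)(1+\sqrt{2/\pi})<3/2$. Thus $E(Y_{C,i})\le3$.

There are $n2^{n-1}$ pairs $(C,i)$, so Lemma 4.1 gives $E(N_\varepsilon)\le4n$.

Now suppose that Phase II makes at least $N$ steps. For all large $k$, its first $N$ steps are made for $\varepsilon=1/k$. They occur at $\rho\le\sqrt\varepsilon$, and they begin in states with $q^Tz^0\ge0$. By (2.3), their events satisfy

$$\lambda q^Tz=\lambda q^Tz^0+\rho\,q^Tz^1\ge-\sqrt\varepsilon\,|q^Tz^1|\ge-1$$

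for large $k$. Hence the number of steps is at most $\liminf_kN_{1/k}$, and Fatou's lemma completes the proof. ⊠

Both phases are therefore finite with probability 1. Together with Lemma 2.3, this gives a bound that needs no assumption on the data.

**Theorem 4.1**

For all real $\hat A,\hat b,\hat c$, the staircase method solves $P$ with probability 1. Its expected number of steps is at most $n(4+3\bar\ell)$.

To replace $n$ by $\mu$, assume $d\le m$. Otherwise work with the dual, which is generated by the same model. The *complete method* is as follows.

1. If $m\le32d$, apply the staircase method to $P$.
2. If $m>32d$, apply it to the first $32d$ rows with $c=0$. Stop if these rows are infeasible.
3. If they are feasible, apply the two-phase Simplex method with Bland's rule [7] to the first $64d,128d,\dots$ rows, and finally to all rows. Stop when a subprogram is infeasible or $P$ is solved.

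We can now state our main result.

**Theorem 4.2**

Let the data be fixed or random, and non-degenerate with probability 1. Then the complete method solves $P$ with probability 1, and its expected number of steps is at most

$$156\mu^2+132\mu+1 .$$

Suppose also that $E\,L(G)\le L$ for every submatrix $G$ of $\hat A$ whose numbers of rows and columns sum to at most $33\mu$. Then the expected number of steps is at most

$$396\,\mu^{3/2}\sqrt{L\log(1+\mu/L)}+132\mu+1 .$$

**Proof:**

The staircase method is run once, on a program with at most $33\mu$ inequalities and a matrix of rank at most $\mu$. Apply Theorem 4.1 and Lemma 3.3. The function $\sqrt{rL\log(1+r/L)}$ is increasing in $r$, and is increasing and concave in $L$. Jensen's inequality then gives both bounds, apart from the final $+1$.

It remains to show that stage 3 makes at most one pivot on average. Let $t\in\{32,64,\dots\}$ with $td<m$. If the subprogram on $td$ rows is feasible, it has a basic feasible solution. By non-degeneracy, each basic solution has $td$ non-zero basic variables, so it is feasible with probability $2^{-td}$. The subprogram is thus feasible with probability at most

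$$\binom{(t+1)d}{d}2^{-td}\le\big(e(t+1)2^{-t}\big)^d .$$

Only in that case do we attempt the next subprogram, which has at most $2td$ rows. Bland's rule never repeats a basis. With one artificial variable, it makes at most

$$2\binom{(2t+1)d+1}{d+1}\le2\big(e(2t+1)\big)^{2d}$$

pivots there. The expected cost of stage 3 is at most $\sum_t2\big(e^3(2t+1)^32^{-t}\big)^d<1$. ⊠

**Corollary 1**

Let the data be non-degenerate, and let $\hat A$ have integer entries of absolute value at most $\Delta$, where $\Delta\ge1$. Then Theorem 4.2 holds with $L=\log(45\mu\Delta)$. The expected number of steps is $O(\mu^{3/2}\log\mu)$ if $\Delta\le\mu^{O(1)}$, and $o(\mu^2)$ if $\log\Delta=o(\mu)$.

**Proof:**

Let $G$ be one of the submatrices in the theorem, of rank $r\ge1$. By the Cauchy–Binet formula, $(\sigma_1\cdots\sigma_r)^2$ is the sum of the squares of its $r\times r$ minors. This is a positive integer. Also $\sigma_1\le33\mu\Delta/2$. Hence $L(G)\le\log(45\mu\Delta)$. The last claim follows because $t\log(1+1/t)\to0$ as $t\to0$. ⊠

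**Corollary 2**

Let the data be non-degenerate with probability 1. Let the entries of $\hat A$ be independent, with densities at most $\omega$ and second moments at most $\nu^2$. Then Theorem 4.2 holds with $L=\log(90e\mu\omega\nu)$. The expected number of steps is $O(\mu^{3/2}\log\mu)$ if $\omega\nu\le\mu^{O(1)}$.

**Proof:**

The Frobenius norm and Jensen's inequality give $E\log\sigma_1\le\log(33\mu\nu/2)$.

Almost surely $G$ has full rank $r$, and $\sigma_1\cdots\sigma_r$ is at least the absolute value of its leading $r\times r$ minor. That minor is a product of $r$ Gaussian elimination pivots. Each pivot is an entry plus a function of other entries, so it has density at most $\omega$. The expected logarithm of its absolute value is therefore at least $-\log(2e\omega)$. Combining the two estimates gives the stated $L$. ⊠

Corollary 2 includes independent standard normal data, on which the lexicographic method takes $\Omega(\mu^2)$ expected pivots [5].

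## 5. The Self-Dual Method with Its Usual Starting Vector

The Self-Dual method takes $b'=\mathbf 1$ and $c'=-\mathbf 1$ after the flips. It keeps an optimal basis of $P(\theta)$ as $\theta$ decreases to $0$, for as long as one exists. We show that it has no polynomial bound that is uniform over the model. The construction uses a folding path, as do the worst-case examples of Murty [17] and of Mairal and Yu [15]. We protect the path from the flips by repeating rows and columns.

**Theorem 5.1**

Let $N\ge1$, $k\ge2$ and $m=d=kN$. There is a non-empty open set of data $(\hat A,\hat b,\hat c)$ for which the Self-Dual method makes at least $(3^N-3)/4$ pivots with probability at least $(1-2^{1-k})^{2N}$.

**Proof:**

For $t\in R^N$, define $v_1=1$ and $v_{j+1}=3v_j-6t_j$. Consider

$$Q(\theta):\quad\min\ \sum_j10^{-j}|t_j|\quad\text{s.t.}\quad|t_j-v_j|\le\theta\quad(j=1,\dots,N).$$

Let $H_\theta(v)$ be the point of $[v-\theta,v+\theta]$ nearest to $0$. Define $t^*$ recursively by $t_j^*=H_\theta(v_j^*)$. We claim that $t^*$ is the unique optimum.

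For a feasible $t$, put

$$g_j=|t_j-H_\theta(v_j)|=|t_j|-|H_\theta(v_j)|,\qquad\delta_j=|v_j-v_j^*| .$$

Both $H_\theta(v)$ and $v-2H_\theta(v)$ are 1-Lipschitz in $v$. Hence

$$\delta_1=0,\qquad\delta_{j+1}\le3\delta_j+6g_j,\qquad|t_j|-|t_j^*|\ge g_j-\delta_j .$$

The first two relations give $\sum_{j\le N}10^{-j}\delta_j\le\frac67\sum_j10^{-j}g_j$. So the cost of $t$ exceeds that of $t^*$ by at least $\frac17\sum_j10^{-j}g_j$, which proves the claim.

Let $F(v)=3v-6H_1(v)$. At the optimum, $v_{N+1}=\theta F^N(1/\theta)$, where $F^N$ is the $N$-th iterate. The odd function $F$ maps each of $[-3,-1]$, $[-1,1]$ and $[1,3]$ linearly onto $[-3,3]$. Thus there are $(3^N+1)/2$ positive *test values* of $\theta$ at which $v_{N+1}$ is alternately $3\theta$ and $-3\theta$.

Now take $\hat c=0$. Represent each $t_j$ as $10^j(x_{j1}+\dots+x_{jk})$, and include $k$ copies of each row $t_j-v_j\le0$. With probability $(1-2^{1-k})^{2N}$, each of the $2N$ groups of rows or columns receives both signs. For these sign vectors, $P(\theta)$ is equivalent to $Q(\theta)$.

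At each test value, such a $P(\theta)$ has a strictly feasible point, and its objective has compact level sets on $x\ge0$. Under a small perturbation of the data, optimal solutions therefore exist and are close to the unperturbed optimal set. There are finitely many test values and sign vectors. So, throughout a neighborhood of the data, the same affine function $v_{N+1}$ of $x$ still alternates in sign at the test values.

The Self-Dual method passes all these values, since solvability of $P(\theta)$ implies solvability for larger $\theta$. While the basis is unchanged, $x$ is affine in $\theta$. One basis can therefore serve at most two consecutive test values, and at least $(3^N+1)/4$ bases are visited. ⊠

An open set contains data satisfying the fullness assumption of [1]. Taking $k=4$, and then $k=\lceil2\log_2N\rceil+2$, gives the following.

**Corollary 1**

For $m=d=4N$, there are full data on which the Self-Dual method takes at least $(2^{d/4}-3)/4$ expected pivots. For infinitely many $m=d$, there are full data on which it takes $2^{\Omega(d/\log d)}$ pivots with probability $1-o(1)$.

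## 6. Concluding Remarks

(a) Our bound is quadratic when a typical submatrix has on the order of $\mu$ widely separated singular values. We do not know whether a subquadratic bound holds for all real matrices, or whether Adler's linear bound can be reached from a known basis.

(b) As in [4,5,20], the expectation includes programs with no optimal solution. For full data with $m=d$, an optimum exists with probability $\binom{2d}{d}4^{-d}\ge1/(2\sqrt d)$ by [1, Theorem 6.1]. Conditional on this event, Corollary 1 of section 4 gives $O(d^2\log d)$ steps for polynomially bounded integer entries. The quadratic bounds give $O(d^{5/2})$ in the same way.

(c) Theorem 4.1 needs no general position. For every matrix with entries in $\{0,\pm1\}$, including transportation and assignment matrices, the argument of Corollary 1 of section 4 gives $O(n\sqrt\mu\log n)$ expected steps for arbitrary $\hat b$ and $\hat c$. The random flips are still required.

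(d) The method samples real random variables and is analysed in exact arithmetic. We have not tried to optimize the constants.
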